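\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Uniform value for stable zero-sum stochastic differential games\\ in which the influence of one player fades}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract.}
We study two-player zero-sum stochastic differential games with a long-run average payoff, Lipschitz data, compact control sets and a diffusion coefficient that may be degenerate and unbounded. Li, Li, Li and Zhao proved that a value exists under the Isaacs condition when the dynamics is uniformly dissipative and the diffusion coefficient is bounded. We show that the dynamics need only forget the past actions of \emph{one} player, at no prescribed rate. Under this condition, the Isaacs condition, uniform tightness and integrability, and stability in the mean with respect to the initial state, the game has a uniform value. This value may depend on the initial state, and it is the limit of the finite horizon and of the discounted values. Among tight and stable systems we characterise those whose value is constant for every admissible payoff. A planar example with monotone drift shows that the value can fail to exist when both players have a lasting influence. The results are applied to a pollution problem with irreversible damage.

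\section{Introduction}

In a stochastic differential game (SDG) with a long-run average payoff, the payoff collected during a bounded period is irrelevant. An action matters only through the trace it leaves on the state. The existence of a value therefore depends on how the dynamics remembers the past, and the question is most delicate when the noise is degenerate.

The state of the games in this paper solves
\begin{equation}\label{sde}
dX_s^{x,u,v}=b(X_s^{x,u,v},u_s,v_s)\,ds+\sigma(X_s^{x,u,v},u_s,v_s)\,dB_s,\qquad X_0^{x,u,v}=x\in\R^n .
\end{equation}
Player 1 chooses $u$ to minimise, and Player 2 chooses $v$ to maximise, the average
\begin{equation}\label{payoff}
J(T,x,u,v)=\frac1T\,E\Big[\int_0^Tf(X_s^{x,u,v},u_s,v_s)\,ds\Big]
\end{equation}
for large $T$. For fixed $T$ the value exists under the Isaacs condition; see Fleming, Souganidis \cite{FS} and Buckdahn, Li \cite{BL}. Non-degenerate games with $T\to\infty$ were treated by Borkar, Ghosh \cite{BG}, and periodic ones by Alvarez, Bardi \cite{AB}. Ma, Zhao \cite{MZ} recently considered weakly dissipative drifts, for one controller and non-degenerate noise.

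For degenerate systems there are two lines of work close to ours. The first assumes that the whole past is forgotten exponentially fast. Li, Li, Li, Zhao \cite[Theorem 4.2]{LLLZ} proved that the game has a constant value if the Isaacs condition holds, $\sigma$ is bounded, and
\begin{equation}\label{diss}
2\langle x-y,b(x,u,v)-b(y,u,v)\rangle\le-K|x-y|^2\quad\text{for some }K>C_\sigma^2,
\end{equation}
where $C_\sigma$ is the Lipschitz constant of $\sigma$. This is the theorem that we improve.

The second line assumes only nonexpansivity, which includes the critical case $K=C_\sigma^2$. The limit may then depend on $x$. For one player, limit and uniform values were obtained by Renault \cite{R1}, Quincampoix, Renault \cite{QR} and Buckdahn, Goreac, Quincampoix \cite{BGQ}. Renault \cite{R2} treated discrete time games in which the second player has no effect on the transitions. For nonexpansive differential games, Cannarsa, Quincampoix \cite{CQ} and Buckdahn, Li, Zhao \cite{BLZ} proved convergence of the discounted values under a radial monotonicity condition on the Hamiltonian, which involves the payoff.

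We connect the two lines. Both players may control the drift and the diffusion, and one of them may change the state for ever. Assuming Lipschitz data, compact control sets and the Isaacs condition, we prove the following.

\smallskip
\noindent 1) \emph{Existence of the uniform value} (Theorem \ref{main}). Suppose that the state is uniformly tight with uniformly integrable payoff (A1), and stable in the mean with respect to its initial position (A2). Suppose also that the bounded solutions of the homogeneous Hamilton--Jacobi--Bellman--Isaacs (HJBI) equation are all submartingales, or all supermartingales, along every play (A3). Then the game has a value, and each player has $\eps$-optimal strategies that work for all large horizons at once. Condition (A3) holds whenever the effect of one player's past actions fades (Proposition \ref{fading}).

\smallskip
\noindent 2) \emph{Conditions on the coefficients} (Corollaries \ref{strict} and \ref{cascade}). The theorem of \cite{LLLZ} holds without boundedness of $\sigma$. Given (A1), condition \eqref{diss} may be replaced by a strict inequality with no rate, which even allows some expanding drifts. Given (A1), dissipativity may also be relaxed to nonexpansivity in an autonomous group of coordinates controlled by one player.

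\smallskip
\noindent 3) \emph{Constant values} (Theorem \ref{ergodic}). Under (A1) and (A2), the game has a constant value for every admissible payoff if and only if the homogeneous HJBI equation has the Liouville property.

\smallskip
\noindent 4) \emph{Sharpness} (Theorem \ref{counter}). There is a planar game with $K=C_\sigma=0$ that satisfies (A1) and (A2) and has no value. Thus (A3) cannot be omitted, and one cannot simply allow equality in \eqref{diss}.

\smallskip
Condition (A2) does not ask any distance to decrease, but it compares trajectories driven by the same controls. The nonexpansivity conditions of \cite{QR,BGQ,BLZ} allow the controls to be adjusted, so they are not comparable with (A2) in general.

There are two main difficulties. First, the method of \cite{LLLZ} starts from a solution of the ergodic HJBI equation and so can only produce constant values. Second, the one-player method steers the state close to a favourable reachable point, which an opponent can prevent. From \cite{R1,QR} we take two ideas: auxiliary values that test one strategy on a whole range of horizons, and the concatenation of blocks of increasing length. The new step is Theorem \ref{limit}. We build from the auxiliary values a solution $\varphi$ of the homogeneous equation. We then minimise, jointly over the horizon and the state, the gap between a penalised finite horizon value and a multiple of $\varphi$. This choice, in the spirit of the maximal ergodic lemma, replaces reachability.

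Section 2 sets up the game. Section 3 studies the long time behaviour of the finite horizon values. Section 4 contains the main theorem, its consequences and the counterexample. Section 5 treats the pollution problem, and the Appendix proves the finite horizon result that we use.

\section{Formulation of the game}

Let $B$ be a $d$-dimensional Brownian motion with completed natural filtration $(\cF_t)$. Let $U$ and $V$ be compact metric spaces, and let $\cU$ and $\cV$ be the sets of progressively measurable processes with values in $U$ and $V$. We write $C_b$ for the bounded continuous functions on $\R^n$, and $\|\sigma\|^2=\mathrm{tr}(\sigma\sigma^*)$. For a running cost $\ell$ put
\[
H^\ell(x,p,A,u,v)=\tfrac12\mathrm{tr}\big(\sigma\sigma^*(x,u,v)A\big)+\langle b(x,u,v),p\rangle+\ell(x,u,v).
\]
The next two assumptions are in force throughout the paper.

\begin{description}
\item[(A0)] $b,\sigma,f$ are continuous on $\R^n\times U\times V$, and Lipschitz in $x$ uniformly in $(u,v)$.
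\item[(I)] $\inf_{u\in U}\sup_{v\in V}H^f=\sup_{v\in V}\inf_{u\in U}H^f$ for all $x,p\in\R^n$ and all symmetric matrices $A$.
\end{description}

Condition (I) passes to every cost $\ell=\theta(x)f+\chi(x)$ with $\theta\ge0$. To see this, replace $(p,A)$ by $(p,A)/\theta$ when $\theta>0$, and let $\theta\downarrow0$ for the remaining case. In particular it holds for $\ell=0$. We call $\varphi\in C_b$ \emph{invariant} if it is a viscosity solution of the homogeneous HJBI equation
\begin{equation}\label{hom}
\inf_{u\in U}\sup_{v\in V}H^0(x,D\varphi,D^2\varphi,u,v)=0,\qquad x\in\R^n .
\end{equation}
Put $\bar f(x)=\max_{u,v}|f(x,u,v)|$. Our hypotheses on the long time behaviour are as follows.

\begin{description}
\item[(A1)] For every compact $\Lambda\subset\R^n$,
\[
\lim_{r\to\infty}\ \sup_{x\in\Lambda,\ t\ge0,\ (u,v)\in\cU\times\cV}E\big[(1+\bar f(X_t^{x,u,v}))\,1_{\{|X_t^{x,u,v}|>r\}}\big]=0 .
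\]
\item[(A2)] For every compact $\Lambda\subset\R^n$,
\[
\lim_{\delta\to0}\ \sup_{\substack{x,y\in\Lambda\\|x-y|\le\delta}}\ \sup_{T>0,\ (u,v)\in\cU\times\cV}\frac1T\int_0^TE\big[|X_t^{x,u,v}-X_t^{y,u,v}|\wedge1\big]\,dt=0 .
\]
\item[(A3)] Either every invariant function $\varphi$ satisfies
\begin{equation}\label{sub}
E\varphi(X_t^{x,u,v})\ge\varphi(x)\qquad\text{for all }x\in\R^n,\ t\ge0,\ (u,v)\in\cU\times\cV,
\end{equation}
or every invariant function satisfies the reverse inequality.
\end{description}

For bounded $f$, (A1) is just tightness. Condition (A2) is a controlled version of Fomin's stability in the mean (see \cite{O}). Inequality \eqref{sub} says, informally, that Player 2 cannot make an irreversible mistake. Sufficient conditions are given in Section 4.

Let $X^{s,\xi,u,v}$ denote the solution started from $\xi$ at time $s$. For $\xi,\xi'\in L^2(\cF_s)$ we have the usual estimates, with $C_T$ independent of $s$ and of the controls:
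\begin{equation}\label{std}
\begin{aligned}
E\Big[\sup_{s\le r\le s+T}|X_r^{s,\xi,u,v}-X_r^{s,\xi',u,v}|^2\,\Big|\,\cF_s\Big]&\le C_T|\xi-\xi'|^2,\\
E\Big[\sup_{s\le r\le s+T}|X_r^{s,\xi,u,v}|^2\,\Big|\,\cF_s\Big]&\le C_T(1+|\xi|^2).
\end{aligned}
\end{equation}
By Jensen's inequality, two solutions $X,X'$ driven by the same controls after time $s$ therefore satisfy
\begin{equation}\label{onestep}
E[|X_r-X'_r|\wedge1]\le C\,E[|X_s-X'_s|\wedge1],\qquad s\le r\le s+1 .
\end{equation}

As in \cite{LLLZ}, $\cA$ is the set of maps $\alpha:\cV\to\cU$ such that, for every $t$, controls that agree $ds\,dP$-a.e.\ on $[0,t]$ have images that agree $ds\,dP$-a.e.\ on $[0,t]$. The set $\cB$ of strategies $\beta:\cU\to\cV$ is defined symmetrically. The upper and lower values are
\[
\rho^+(x)=\sup_{\beta\in\cB}\inf_{u\in\cU}\limsup_{T\to\infty}J(T,x,u,\beta(u)),\qquad
\rho^-(x)=\inf_{\alpha\in\cA}\sup_{v\in\cV}\liminf_{T\to\infty}J(T,x,\alpha(v),v).
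\]
We shall work with a smaller class, a variant of the control with a guide of Krasovskii and Subbotin \cite{KS}.

\begin{definition}
A \emph{simple rule} on $[t,\infty)$ consists of a deterministic grid $t=t_0<t_1<\cdots$ with $t_i\to\infty$ and, for each $i$, a prescription of the following form. On $[t_i,t_{i+1})$ the player's control is a given Borel function of finitely many variables $X_r^{s,y,u,v}$, where the triples $(s,y,r)$ are deterministic and $0\le s\le r\le t_i$. A simple rule on $[0,\infty)$ is a \emph{simple strategy}. The sets of simple strategies of the two players are denoted by $\cA_0$ and $\cB_0$.
\end{definition}

By induction on the grid, a simple strategy assigns a control to each control of the opponent, so $\cA_0\subset\cA$ and $\cB_0\subset\cB$. This map does not depend on the point at which the payoff is evaluated. If both players follow simple rules after time $t$, induction on the merged grid extends any pair of controls on $[0,t]$ to $[0,\infty)$.

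\begin{lemma}\label{fix}
For $\alpha\in\cA_0$ and $\beta\in\cB$ there is a pair $(u,v)$ with $u=\alpha(v)$ and $v=\beta(u)$. The same holds for $\alpha\in\cA$ and $\beta\in\cB_0$.
\end{lemma}

\begin{proof}
The restriction of $\alpha(v)$ to $[0,t_{i+1})$ depends only on that of $v$ to $[0,t_i)$. Take any $u^0$ and put $u^{i+1}=\alpha(\beta(u^i))$. By induction $u^{i+1}=u^i$ a.e.\ on $[0,t_i)$. The control $u$ equal to $u^i$ on $[0,t_i)$ for each $i$ satisfies $u=\alpha(\beta(u))$.
\end{proof}

\begin{definition}
A function $\rho:\R^n\to\R$ is the \emph{uniform value} if for all $x\in\R^n$ and $\eps>0$ there are $\alpha\in\cA_0$, $\beta\in\cB_0$ and $T_0$ such that
\begin{equation}\label{unif}
J(T,x,\alpha(v),v)\le\rho(x)+\eps,\qquad J(T,x,u,\beta(u))\ge\rho(x)-\eps
\end{equation}
for all $T\ge T_0$, $u\in\cU$ and $v\in\cV$.
\end{definition}

A \emph{bounded cost} is a bounded continuous function $\ell(x,u,v)$ that is Lipschitz in $x$ uniformly in $(u,v)$. We abbreviate $\int\ell(X_s,u_s,v_s)\,ds$ to $\int\ell$. For $g\in C_b$ and $X=X^{x,u,v}$ put
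\[
\Gamma_{T,\ell,g}(x,u,v)=E\Big[\int_0^T\ell+g(X_T)\Big].
\]
Lemma \ref{cont} and Corollary \ref{chain} below have symmetric versions for Player 2, with the inequalities reversed. We use these without further comment.

\begin{lemma}\label{cont}
Let finitely many horizons $T_i$, bounded costs $\ell_i$ and functions $g_i,c_i\in C_b$ be given. Suppose that for all $y\in\R^n$ and $\eps>0$ there is $\alpha\in\cA_0$ with
\[
\Gamma_{T_i,\ell_i,g_i}(y,\alpha(v),v)\le c_i(y)+\eps\qquad\text{for all $i$ and all }v\in\cV .
\]
Then for all $x\in\R^n$, $t\ge0$ and $\eps>0$, Player 1 has a simple rule on $[t,\infty)$ under which $X=X^{x,u,v}$ satisfies
\[
E\Big[\int_t^{t+T_i}\ell_i+g_i(X_{t+T_i})\Big]\le Ec_i(X_t)+\eps\qquad\text{for all }i,
\]
whatever $v\in\cV$ and the restriction of $u$ to $[0,t)$ may be.
\end{lemma}

\begin{proof}
By \eqref{std} there is a closed ball $\Lambda$ such that, for all controls, the event $\{X_t\notin\Lambda\}$ contributes at most $\eps/4$ to the difference of the two expectations. Split $\Lambda$ into finitely many nonempty Borel sets $\Lambda_j$ of diameter at most $\delta$. Pick $y_j\in\Lambda_j$, and let $\alpha_j$ be the strategy provided for $(y_j,\eps/4)$. On $\{X_t\in\Lambda_j\}$, Player 1 uses $\alpha_j$ with all its times shifted by $t$. On $\{X_t\notin\Lambda\}$ he uses a constant control. This is a simple rule on the union of the shifted grids.

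The control $v$ agrees a.e.\ with a progressive functional of $B$. Once the path of $B$ on $[0,t]$ is frozen, $v_{t+\cdot}$ is an admissible control for the Brownian motion $B_{t+\cdot}-B_t$. The usual conditioning argument (see \cite{FS,CTT}) thus gives
\[
E\Big[\int_t^{t+T_i}\ell_i(X_s^{t,y_j,u,v},u_s,v_s)\,ds+g_i(X_{t+T_i}^{t,y_j,u,v})\,\Big|\,\cF_t\Big]\le c_i(y_j)+\frac\eps4\quad\text{on }\{X_t\in\Lambda_j\}.
\]
The functions $g_i$ and $c_i$ are bounded and uniformly continuous on compact sets. Hence, by \eqref{std}, if $\delta$ is small then replacing $X^{t,y_j,u,v}$ by $X$ and $c_i(y_j)$ by $c_i(X_t)$ changes each side by at most $\eps/4$, uniformly in the controls. Taking expectations completes the proof.
\end{proof}

The next statement is essentially the theorem of Fleming and Souganidis. It is proved for our class of strategies in the Appendix.

\begin{proposition}\label{finite}
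Let $\ell$ be a bounded cost satisfying the Isaacs condition, and let $g\in C_b$. Then
\[
S_T^\ell g(x):=\inf_{\alpha\in\cA_0}\sup_{v\in\cV}\Gamma_{T,\ell,g}(x,\alpha(v),v)=\sup_{\beta\in\cB_0}\inf_{u\in\cU}\Gamma_{T,\ell,g}(x,u,\beta(u)),
\]
and the same number is obtained with $\cA,\cB$ in place of $\cA_0,\cB_0$. The function $w(T,x)=S_T^\ell g(x)$ is the unique continuous viscosity solution, bounded on bounded time intervals, of
\begin{equation}\label{par}
\partial_tw=\inf_{u\in U}\sup_{v\in V}H^\ell(x,Dw,D^2w,u,v),\qquad w(0,\cdot)=g .
\end{equation}
In particular $S^\ell_{t+s}=S^\ell_tS^\ell_s$.
\end{proposition}

We write $R_t=S_t^0$. By uniqueness, $\varphi\in C_b$ is invariant if and only if $R_t\varphi=\varphi$ for all $t$. The operators $R_t$ are monotone. By \eqref{std}, $R_tg_k\to R_tg$ pointwise whenever $g_k\to g$ boundedly and locally uniformly.

\begin{corollary}\label{chain}
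Let $\ell$ be as in Proposition \ref{finite}. Let $\psi_0,\psi_1,\dots$ be a finite or infinite sequence in $C_b$ with $S_1^\ell\psi_{k+1}\le\psi_k$. For all $x$, $t$ and $\eps>0$, Player 1 has a simple rule on $[t,\infty)$ under which $X=X^{x,u,v}$ satisfies
\[
E\Big[\int_t^{t+k}\ell+\psi_k(X_{t+k})\Big]\le E\psi_0(X_t)+\eps\qquad\text{for all }k .
\]
\end{corollary}

\begin{proof}
Apply Lemma \ref{cont} on $[t+k,t+k+1)$ with $g=\psi_{k+1}$, $c=\psi_k$ and error $2^{-k-1}\eps$. Then add the inequalities.
\end{proof}

\section{The long time behaviour of the HJBI equation}

In this section we assume (A1) and (A2).

\begin{lemma}\label{equi}
\emph{(i)} The functions $J(T,\cdot,u,v)$, for $T>0$ and $(u,v)\in\cU\times\cV$, are uniformly bounded and equicontinuous on compact sets.

\emph{(ii)} For $g\in C_b$, the quantity
\[
\omega_g(x,y)=\sup_{N\ge1,\ u,\ v}\ \frac1N\sum_{k=1}^NE\big|g(X_k^{x,u,v})-g(X_k^{y,u,v})\big|
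\]
tends to $0$ as $|x-y|\to0$ with $x,y$ in a compact set.
\end{lemma}

\begin{proof}
Let $\theta_r:\R^n\to[0,1]$ be Lipschitz, with compact support, and equal to $1$ on $\{|x|\le r\}$. Then $f_r=\theta_rf$ is a bounded cost. Let $J_r$ be its average payoff. By (A1),
\begin{equation}\label{trunc}
e_r(x):=\sup_{T,u,v}|J(T,x,u,v)-J_r(T,x,u,v)|\longrightarrow0\quad\text{locally uniformly as }r\to\infty .
\end{equation}
Since $|f_r(z,u,v)-f_r(z',u,v)|\le C_r(|z-z'|\wedge1)$, assertion (i) follows from (A2). For bounded Lipschitz $g$, assertion (ii) follows from (A2) and \eqref{onestep}. The general case follows by approximating $g$ boundedly and locally uniformly, and using the tightness in (A1).
\end{proof}

For the rest of this section let $|f|\le1$. The letters $j,k,m,M,N$ denote integers. Put $w_k=S_k^f0$ and, for $1\le m\le N$,
\[
G_{m,N}(x)=\inf_{\alpha\in\cA_0}\ \max_{m\le k\le N}\ \sup_{v\in\cV}J(k,x,\alpha(v),v),\qquad G_m=\sup_{N\ge m}G_{m,N},\qquad G=\inf_{m\ge1}G_m .
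\]
These are two-player analogues of the auxiliary values of \cite{R1,QR}. By Lemma \ref{equi}, the functions $w_k/k$, $G_{m,N}$, $G_m$ and $G$ are equicontinuous on compact sets, and they are bounded by $1$. Hence the monotone limits $G_{m,N}\uparrow G_m$ and $G_m\downarrow G$ are locally uniform. Since $w_k/k\le G_m$ for $k\ge m$,
\begin{equation}\label{easy}
\limsup_{k\to\infty}w_k/k\le G .
\end{equation}

\begin{lemma}\label{phi}
As $t\to\infty$, $R_tG$ increases to an invariant function $\varphi\ge G$.
\end{lemma}

\begin{proof}
\textbf{Step 1.} We show that $G\le R_tG$. Fix $x$, $t>0$, $\eps>0$ and integers $m,m',N$ with $m+t+1\le m'\le N$. On $[0,t)$ let Player 1 use a simple strategy that ensures $EG_m(X_t)\le R_tG_m(x)+\eps$. Then apply Lemma \ref{cont} to the triples $(j,f/j,0)$, $m\le j\le N$, with $c_j=G_m$. The resulting simple strategy ensures
\[
E\int_t^{t+j}f\le j\big(R_tG_m(x)+2\eps\big),\qquad m\le j\le N .
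\]
For $m'\le k\le N$ take $j=\lfloor k-t\rfloor$. As $k-j\le t+1$, the average payoff over $[0,k]$ is at most $R_tG_m(x)+2\eps+2(t+1)/k$. Therefore $G_{m'}\le R_tG_m+2(t+1)/m'$. Let $m'\to\infty$ and then $m\to\infty$.

By the semigroup property, $R_tG$ is nondecreasing in $t$. Its limit $\varphi$ satisfies $G\le\varphi\le1$.

\textbf{Step 2.} We show that $\varphi$ is continuous. Fix $x,y$, $\eps>0$ and an integer $t\ge1$. Corollary \ref{chain} with $\ell=0$ and $\psi_k=R_{2t-k}G\ge G$ gives $\alpha\in\cA_0$ with
\[
EG(X_k^{y,\alpha(v),v})\le\varphi(y)+\eps,\qquad k\le2t,\ v\in\cV .
\]
By Step 1, the sequence $\psi_k=R_{(t-k)^+}G$ satisfies $R_1\psi_{k+1}\ge\psi_k$. So there is $\beta\in\cB_0$ with
\[
EG(X_k^{x,u,\beta(u)})\ge R_tG(x)-\eps,\qquad k\ge t,\ u\in\cU .
\]
Evaluate both inequalities at the pair $(u,v)$ of Lemma \ref{fix} and average over $t<k\le2t$. This gives $R_tG(x)-\varphi(y)\le2\eps+2\omega_G(x,y)$. It follows that $|\varphi(x)-\varphi(y)|\le2\omega_G(x,y)$, and $\varphi$ is continuous by Lemma \ref{equi}.

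By Dini's theorem, $R_tG\to\varphi$ locally uniformly. Hence $R_s\varphi=\lim_{t\to\infty}R_{s+t}G=\varphi$ for all $s$.
\end{proof}

\begin{theorem}\label{limit}
Assume \emph{(A1)}, \emph{(A2)}, $|f|\le1$, and that every invariant function satisfies \eqref{sub}. Then $G$ is invariant and $w_k/k\to G$ locally uniformly.
\end{theorem}

\begin{proof}
Let $\varphi$ be as in Lemma \ref{phi}. In view of \eqref{easy}, of $G\le\varphi$ and of equicontinuity, it suffices to prove that $\varphi\le\liminf_kw_k/k$. Suppose instead that
\[
\liminf_{k\to\infty}w_k(x_0)/k<\varphi(x_0)-3\eta\qquad\text{for some $x_0\in\R^n$ and }\eta\in(0,1).
\]

\textbf{Step 1. An extremal horizon and state.}
By (A1) there is a Lipschitz function $\chi:\R^n\to[0,1]$, equal to $1$ outside some ball, with $E\chi(X_t^{x_0,u,v})\le\eta/10$ for all $t,u,v$. Put
\[
\ell=f+10\chi,\qquad\tilde w_k=S_k^\ell0,\qquad\Theta_k=\tilde w_k-k(\varphi-\eta),\qquad\mu_N=\inf_{0\le k\le N,\ z\in\R^n}\Theta_k(z).
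\]
We have $\Theta_k\ge-2k$, so $\mu_N$ is finite. Since $\tilde w_k(x_0)\le w_k(x_0)+k\eta$, we have $\Theta_k(x_0)<-k\eta$ for infinitely many $k$. Thus $\mu_N\to-\infty$. Choose $k_N\le N$ and $z_N$ with $\Theta_{k_N}(z_N)\le\mu_N+1$. Then $k_N\to\infty$. The functions $h_k^N=\Theta_k-\mu_N$ satisfy
\[
h_k^N\ge0\quad(0\le k\le N),\qquad h_{k_N}^N(z_N)\le1 .
\]

\textbf{Step 2. The basic inequality.}
Let $k\le N$ and $z\in\R^n$. Corollary \ref{chain} with $\psi_j=\tilde w_{k-j}$ gives $\alpha_{k,z}\in\cA_0$ such that, for all $v$, the process $X=X^{z,\alpha_{k,z}(v),v}$ satisfies
\[
E\Big[\int_0^j\ell+\tilde w_{k-j}(X_j)\Big]\le\tilde w_k(z)+1,\qquad0\le j\le k .
\]
Substituting $\tilde w_i=h_i^N+\mu_N+i(\varphi-\eta)$, we obtain
\begin{equation}\label{basic}
E\int_0^j\ell+Eh_{k-j}^N(X_j)+(k-j)\big(E\varphi(X_j)-\varphi(z)\big)\le j(\varphi(z)-\eta)+h_k^N(z)+1 .
\end{equation}
The second term on the left is nonnegative, and so is the third by \eqref{sub}. As $f\le\ell$, it follows that
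\begin{equation}\label{Gbound}
G_{m,k}(z)\le\varphi(z)-\eta+\frac{h_k^N(z)+1}{m},\qquad1\le m\le k\le N,\quad z\in\R^n .
\end{equation}

\textbf{Step 3. The points $z_N$ are bounded.}
For large $N$, apply \eqref{basic} with $(k,z)=(k_N,z_N)$ and $j=1$. It gives $E\int_0^1\ell\le3$, hence $E\int_0^1\chi(X_s)\,ds\le2/5$. On the other hand, It\^o's formula and linear growth give
\[
E\big[(1+|X_s^{z,u,v}|^2)^{-1}\big]\le C(1+|z|^2)^{-1},\qquad s\le1 .
\]
So $E\int_0^1\chi(X_s^{z,u,v})\,ds\to1$ as $|z|\to\infty$, uniformly in the controls. Therefore $(z_N)$ is bounded, and $z_N\to z_*$ along a subsequence.

\textbf{Step 4. The contradiction.}
Fix integers $t\ge1$ and $1\le m\le M$. Take $N$ so large that $k_N-t\ge M$. Let $X$ start at $z_N$ and be driven by $\alpha_{k_N,z_N}$ and an arbitrary $v$. By \eqref{basic} with $j=t$, and since $\ell\ge-1$,
\[
Eh_{k_N-t}^N(X_t)+(k_N-t)\big(E\varphi(X_t)-\varphi(z_N)\big)\le2t+2 .
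\]
By \eqref{sub} we may replace the factor $k_N-t$ by $m$. Combining the result with \eqref{Gbound} at the point $X_t$, we get
\[
EG_{m,M}(X_t)\le EG_{m,k_N-t}(X_t)\le E\varphi(X_t)-\eta+\frac{Eh_{k_N-t}^N(X_t)+1}{m}\le\varphi(z_N)-\eta+\frac{2t+3}{m}.
\]
Since $v$ is arbitrary,
\[
R_tG_{m,M}(z_N)\le\varphi(z_N)-\eta+\frac{2t+3}{m}.
\]
Let $N\to\infty$ along the subsequence, then $M\to\infty$, and then $m\to\infty$. This yields $R_tG(z_*)\le\varphi(z_*)-\eta$ for every integer $t\ge1$. It contradicts $R_tG(z_*)\to\varphi(z_*)$.
\end{proof}

\section{The existence of the value of the game}

We can now prove the main result. Write $J_\lambda(x,u,v)=\lambda E\int_0^\infty e^{-\lambda s}f(X_s^{x,u,v},u_s,v_s)\,ds$.

\begin{theorem}\label{main}
Assume \emph{(A0)}, \emph{(I)} and \emph{(A1)--(A3)}. Then the game has a continuous uniform value $\rho$, and
\[
\rho^+(x)=\rho^-(x)=\rho(x),\qquad x\in\R^n .
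\]
Moreover, locally uniformly in $x$,
\[
\rho(x)=\lim_{T\to\infty}\inf_{\alpha\in\cA}\sup_{v\in\cV}J(T,x,\alpha(v),v)=\lim_{\lambda\downarrow0}\inf_{\alpha\in\cA}\sup_{v\in\cV}J_\lambda(x,\alpha(v),v),
\]
and likewise with $\sup_{\beta\in\cB}\inf_{u\in\cU}$. If all invariant functions are constant, then $\rho$ is constant.
\end{theorem}

\begin{proof}
Exchanging the players and replacing $f$ by $-f$ exchanges the two alternatives in (A3). So we may assume \eqref{sub}. In Steps 1--3 we suppose that $f$ is bounded and, after scaling, that $|f|\le1$. We show that $\rho=G$ is the uniform value. By Theorem \ref{limit}, $\rho$ satisfies \eqref{sub}. Locally uniform convergence and tightness give, for each $x$,
\begin{equation}\label{along}
\sup_{t,u,v}E\Big[\Big(\Big|\frac{w_k}{k}-\rho\Big|+|G_k-\rho|\Big)(X_t^{x,u,v})\Big]\longrightarrow0\qquad\text{as }k\to\infty .
\end{equation}

\textbf{Step 1. The strategy of Player 2.}
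Fix $x$ and $\eps>0$. Choose $k$ so that the left side of \eqref{along} is at most $\eps$. By Proposition \ref{finite} and Lemma \ref{cont}, on each block $[ik,(i+1)k)$ Player 2 has a simple rule that ensures
\[
\frac1kE\int_{ik}^{(i+1)k}f\ge\frac1kEw_k(X_{ik})-\eps\ge E\rho(X_{ik})-2\eps\ge\rho(x)-2\eps .
\]
Together these rules form $\beta\in\cB_0$, and $J(T,x,u,\beta(u))\ge\rho(x)-2\eps-2k/T$ for all $T$ and $u$.

\textbf{Step 2. One block for Player 1.}
We claim that for all $m\le N$, $y\in\R^n$ and $\eps>0$ there is $\alpha\in\cA_0$ such that, for all $v$,
\begin{equation}\label{block}
\max_{m\le k\le N}J(k,y,\alpha(v),v)\le G_m(y)+\eps,\qquad E\rho(X_N^{y,\alpha(v),v})\le G_m(y)+\eps .
\end{equation}
Let $M$ be large. Choose $\alpha$ with $J(k,y,\alpha(v),v)\le G_m(y)+\eps/2$ for all $v$ and all $m\le k\le N+M$. Given $v$, let Player 2 use $v$ on $[0,N)$ and then a simple rule that ensures $E\int_N^{N+M}f\ge Ew_M(X_N)-1$. Against $\alpha$, this change does not affect $X_N$. The bound for $k=N+M$ therefore gives
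\[
\frac{Ew_M(X_N)}{N+M}\le G_m(y)+\frac\eps2+\frac{N+1}{N+M}.
\]
By \eqref{along}, the left side differs from $E\rho(X_N)$ by a quantity that tends to $0$ as $M\to\infty$, uniformly in the controls. This proves \eqref{block}.

\textbf{Step 3. The strategy of Player 1.}
We concatenate blocks as in \cite{R1,QR}. Fix $x$ and $\eps>0$, and put $\eps_i=2^{-i}\eps$ for $i\ge1$. By \eqref{along}, choose $m_i$ such that $E(G_{m_i}-\rho)(X_t^{x,u,v})\le\eps_i$ for all $t,u,v$. Choose integers $N_i\ge\max(m_i,m_{i+1}/\eps)$, and put $\tau_1=0$ and $\tau_{i+1}=\tau_i+N_i$. By \eqref{block} and Lemma \ref{cont}, Player 1 has a simple rule on $[\tau_i,\tau_{i+1})$ that ensures
\[
\max_{m_i\le k\le N_i}\frac1kE\int_{\tau_i}^{\tau_i+k}f\le E\rho(X_{\tau_i})+2\eps_i,\qquad E\rho(X_{\tau_{i+1}})\le E\rho(X_{\tau_i})+2\eps_i .
\]
Let $\alpha\in\cA_0$ consist of these rules. The second inequality gives $E\rho(X_{\tau_i})+2\eps_i\le\rho(x)+2\eps$ for all $i$.

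Let $T\in[\tau_i,\tau_{i+1})$ with $i\ge2$. Put $T'=\lfloor T\rfloor$ if $T-\tau_i\ge m_i$, and $T'=\tau_i$ otherwise. Then $E\int_0^{T'}f\le T'(\rho(x)+2\eps)$, and $T-T'\le m_i\le\eps N_{i-1}\le\eps T$. Hence
\[
J(T,x,\alpha(v),v)\le\rho(x)+4\eps\qquad\text{for all }T\ge\tau_2,\ v\in\cV .
\]

\textbf{Step 4. Unbounded payoffs.}
The bounded costs $f_r=\theta_rf$ of Lemma \ref{equi} satisfy (A0), (I) and (A1). By the previous steps they have uniform values $\rho_r=\lim_kS_k^{f_r}0/k$, which are invariant functions. By \eqref{trunc}, $|\rho_r-\rho_{r'}|\le e_r+e_{r'}$. So $\rho_r$ converges locally uniformly to a continuous function $\rho$, with $|\rho-\rho_r|\le e_r$. Strategies that satisfy \eqref{unif} for $f_r$ satisfy it for $f$ with error $\eps+2e_r(x)$. Thus $\rho$ is the uniform value. If all invariant functions are constant, then so is $\rho$.

\textbf{Step 5. The remaining assertions.}
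Let $\alpha,\beta$ satisfy \eqref{unif}. Using $\beta$, we get $\rho^+(x)\ge\rho(x)-\eps$. For any $\beta'\in\cB$, Lemma \ref{fix} gives $u$ with $u=\alpha(\beta'(u))$, so $\rho^+(x)\le\rho(x)+\eps$. The same argument applies to $\rho^-$, and to the finite horizon values for $T\ge T_0$. It also applies to the discounted values, because
\[
J_\lambda(x,u,v)=\int_0^\infty\lambda^2Te^{-\lambda T}J(T,x,u,v)\,dT
\]
and the mass of $[0,T_0]$ under this probability density tends to $0$ with $\lambda$. The convergence is locally uniform by Lemma \ref{equi}(i).
\end{proof}

We turn to the verification of (A2) and (A3). The conditions of the next proposition require neither a rate nor uniformity in the controls.

\begin{proposition}\label{fading}
Assume \emph{(A1)}.

\emph{(i)} Suppose that the influence of Player 2 fades, in the following sense: for all $x$, $t$, $u\in\cU$ and all $v,v'\in\cV$ that coincide on $[t,\infty)$,
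\begin{equation}\label{F}
\liminf_{s\to\infty}E\big[|X_s^{x,u,v}-X_s^{x,u,v'}|\wedge1\big]=0 .
\end{equation}
Then \emph{(A3)} holds. The same is true if the influence of Player 1 fades.

\emph{(ii)} If $\liminf_{s\to\infty}E[|X_s^{x,u,v}-X_s^{y,u,v}|\wedge1]=0$ for all $x,y,u,v$, then all invariant functions are constant. In particular \emph{(A3)} holds.
\end{proposition}

\begin{proof}
(i) Let $\varphi$ be invariant. Fix $x$, $t$, $\eps>0$ and controls $u,v$ on $[0,t)$. Since $R_t\varphi=\varphi$, applying an $\eps$-optimal strategy of Player 2 to $u$ gives a control $v'$ on $[0,t)$ with $E\varphi(X_t^{x,u,v'})\ge\varphi(x)-\eps$.

Write $X=X^{x,u,v}$ and $X'=X^{x,u,v'}$. We extend the controls beyond $t$, with $v=v'$ there, using the rules of Corollary \ref{chain} for $\ell=0$ and $\psi_k\equiv\varphi$. The rule of Player 1 is evaluated on the pair $(u,v)$, and that of Player 2 on the pair $(u,v')$. Induction on the merged grid defines the extension. For all $k$ we obtain
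\[
E\varphi(X_{t+k})\le E\varphi(X_t)+\eps,\qquad E\varphi(X'_{t+k})\ge E\varphi(X'_t)-\eps\ge\varphi(x)-2\eps .
\]
By \eqref{F} and \eqref{onestep}, $X_{t+k}-X'_{t+k}\to0$ in probability along a subsequence. By tightness, $E|\varphi(X_{t+k})-\varphi(X'_{t+k})|\to0$ along it. Hence $E\varphi(X_t)\ge\varphi(x)-3\eps$, which proves \eqref{sub}. The case of Player 1 is symmetric.

(ii) Use the same two rules from time $0$, with $X=X^{x,u,v}$ and $X'=X^{y,u,v}$. The argument gives $\varphi(y)\le\varphi(x)+2\eps$ for all $x,y$ and $\eps>0$.
\end{proof}

For $x\ne y$ write $z=x-y$, $\Delta b=b(x,u,v)-b(y,u,v)$ and $\Delta\sigma=\sigma(x,u,v)-\sigma(y,u,v)$. For $p\in(0,2]$ put
\[
Q_p(x,y,u,v)=2\langle z,\Delta b\rangle+\|\Delta\sigma\|^2-(2-p)\frac{|(\Delta\sigma)^*z|^2}{|z|^2}.
\]

\begin{corollary}\label{strict}
Let $p\in(0,2]$.

\emph{(i)} If there is $\delta_0>0$ such that $Q_p\le0$ whenever $0<|x-y|\le\delta_0$, then \emph{(A2)} holds.

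\emph{(ii)} If \emph{(A1)} holds and $Q_p<0$ whenever $x\ne y$, then the conclusions of Theorem \ref{main} hold with a constant $\rho$.

\emph{(iii)} The hypotheses of \emph{(ii)} follow from \eqref{diss}, whether or not $\sigma$ is bounded.
\end{corollary}

\begin{proof}
Let $\Delta_t=X_t^{x,u,v}-X_t^{y,u,v}$. While $\Delta_t\ne0$, the drift of $|\Delta_t|^p$ is $\frac p2|\Delta_t|^{p-2}Q_p$. If $\Delta$ reaches $0$, it stays there.

(i) Stopped when $|\Delta|$ reaches $\delta_0$, the process $|\Delta|^p$ is a nonnegative supermartingale. So $P(\sup_t|\Delta_t|\ge a)\le(|x-y|/a)^p$ for $0<a\le\delta_0$. This gives (A2).

(ii) Localisation and Fatou's lemma give
\[
\frac p2\,E\int_0^\infty|\Delta_t|^{p-2}|Q_p|\,1_{\{\Delta_t\ne0\}}\,dt\le|x-y|^p .
\]
By compactness, the integrand is bounded below by a positive constant on the event $\{|X_t^{x,u,v}|\le r,\ |X_t^{y,u,v}|\le r,\ |\Delta_t|\ge1/r\}$. So for each $r$ the probability of this event is integrable in $t$. Together with tightness, this yields $\liminf_tE[|\Delta_t|\wedge1]=0$. Now apply (i), Proposition \ref{fading}(ii) and Theorem \ref{main}.

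(iii) Under \eqref{diss} we have $Q_2\le-(K-C_\sigma^2)|z|^2$. Taking $y=0$ and using Young's inequality, we get $2\langle x,b\rangle+\|\sigma\|^2\le C-c|x|^2$ for some $c>0$. Hence $E|X_t^{x,u,v}|^2\le C(1+|x|^2)$ for all $t,u,v$. Since $f$ has linear growth, (A1) follows.
\end{proof}

\begin{remark}
\rm Part (iii) contains \cite[Theorem 4.2]{LLLZ}. Part (ii) covers, for example, the following scalar systems with $U,V\subset\R$, which violate \eqref{diss}.
\begin{itemize}
\item The drift $b=-x^3/(1+x^2)+u+v$ with $\sigma=\sigma(u,v)$. Here $Q_2<0$ and second moments stay bounded.
\item The equation $dX=(\kappa X+u+v)\,dt+\gamma X\,dB$ with $0<\kappa<\gamma^2/2$ and bounded $f$. The drift is expanding, but $Q_p=(2\kappa+(p-1)\gamma^2)|z|^2<0$ for small $p$. It\^o's formula for $(1+x^2)^{p/2}$ gives tightness.
\end{itemize}
\end{remark}

\begin{corollary}\label{cascade}
Suppose that \emph{(A1)} holds and that $X=(Z,Y)$ solves
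\[
dZ=b_1(Z,u)\,dt+\sigma_1(Z,u)\,dB,\qquad dY=b_2(Z,Y,u,v)\,dt+\sigma_2(Z,Y,u,v)\,dB .
\]
Suppose that, for some $c>0$ and all values of the arguments,
\begin{gather*}
2\langle z-z',b_1(z,u)-b_1(z',u)\rangle+\|\sigma_1(z,u)-\sigma_1(z',u)\|^2\le0,\\
2\langle y-y',b_2(z,y,u,v)-b_2(z,y',u,v)\rangle+\|\sigma_2(z,y,u,v)-\sigma_2(z,y',u,v)\|^2\le-c|y-y'|^2 .
\end{gather*}
Then the conclusions of Theorem \ref{main} hold.
\end{corollary}

\begin{proof}
Let $(Z,Y)$ and $(Z',Y')$ be driven by the same controls after time $t$. For $s\ge t$, It\^o's formula and Young's inequality show that $E|Z_s-Z'_s|^2$ is nonincreasing and that
\[
\frac{d}{ds}E|Y_s-Y'_s|^2\le-\frac c2E|Y_s-Y'_s|^2+C\,E|Z_s-Z'_s|^2 .
\]
With $t=0$ this gives (A2). In the situation of \eqref{F} we have $Z=Z'$, so \eqref{F} holds.
\end{proof}

Within the class of tight and stable systems we can say exactly when the conclusion of \cite{LLLZ} holds for all payoffs. For limit values of periodic problems, criteria of this kind are due to Alvarez, Bardi \cite{AB} and Hochart \cite[Theorem 3.2]{H}.

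\begin{theorem}\label{ergodic}
Let $b,\sigma$ satisfy \emph{(A2)}, and let \emph{(A0)}, \emph{(I)} and \emph{(A1)} hold for the zero payoff. The following are equivalent.

\emph{(i)} For every $f$ satisfying \emph{(A0)}, \emph{(I)} and \emph{(A1)}, the functions $\rho^+$ and $\rho^-$ equal the same constant.

\emph{(ii)} Every bounded continuous viscosity solution of \eqref{hom} is constant.
\end{theorem}

\begin{proof}
Theorem \ref{main} shows that (ii) implies (i). Assume (i). Let $\varphi$ be invariant, and fix $x,y$ and $\eps>0$. Corollary \ref{chain} gives $\alpha\in\cA_0$ with $E\varphi(X_k^{x,\alpha(v),v})\le\varphi(x)+\eps$ for all $v$ and all integers $k$. At any real time $s\le k$, Player 2 can switch to a simple rule that ensures $E\varphi(X_k)\ge E\varphi(X_s)-\eps$. Therefore
\[
E\varphi(X_s^{x,\alpha(v),v})\le\varphi(x)+2\eps\qquad\text{for all $s\ge0$ and }v\in\cV .
\]
Symmetrically, there is $\beta\in\cB_0$ with $E\varphi(X_s^{y,u,\beta(u)})\ge\varphi(y)-2\eps$ for all $s$ and $u$.

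By tightness there is a bounded Lipschitz function $f$ of the state alone such that $E|f-\varphi|(X_s)\le\eps$ for all $s$, all controls and both initial points. It satisfies (A0), (I) and (A1). For this payoff,
\[
\varphi(y)-3\eps\le\rho^+(y)=\rho^-(x)\le\varphi(x)+3\eps .
\]
Hence $\varphi$ is constant.
\end{proof}

Finally we show that (A3) cannot be dropped. In the example, moving at speed $a$ causes a permanent loss at rate $a^2$, and the available speeds are lacunary. This mechanism comes from the discrete time counterexamples of Vigeral \cite{V} and Sorin, Vigeral \cite{SV}; see also \cite[Example 4]{QR}. Here it is realised with a monotone drift and additive controls.

\begin{theorem}\label{counter}
There is a game with $n=2$ and $\sigma=0$ that satisfies \emph{(A0)}, \emph{(I)}, \emph{(A1)}, \emph{(A2)} and
\[
\langle z-z',b(z,u,v)-b(z',u,v)\rangle\le0\qquad\text{for all }z,z',u,v,
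\]
but for which $\rho^+(0)\ge1$ and $\rho^-(0)\le-1$. Its averaged finite horizon value at $0$ has no limit.
\end{theorem}

\begin{proof}
Put $a_1=1/100$, $a_{k+1}=a_k^3$ and $T_k=a_k^{-3}$ for $k\ge1$, and $T_{-1}=T_0=0$. Define compact subsets of $\R^2$ by
\[
U=\{\theta(a_k,a_k^2):\theta\in[0,1],\ k\text{ odd}\},\qquad V=\{\theta(a_k,a_k^2):\theta\in[0,1],\ k\text{ even}\}.
\]
Let $\kappa_c(s)=s-\max(-c,\min(s,c))$. The state is $(x,y)$, and
\[
\dot x=v_1-u_1-\kappa_3(x),\qquad\dot y=u_2-v_2-\kappa_7(y),\qquad f=r:=x+y .
\]
The functions $\kappa_c$ are nondecreasing, which gives the monotonicity of the drift and (A2). The controls are separated, which gives (I). We have $|x_t|\le\max(|x_0|,4)$ and $|y_t|\le\max(|y_0|,8)$, which gives (A1). From now on the state starts at $0$, so $|x|\le4$ and $|r|\le12$.

Let $\zeta(r)=\min(1,(2-r)^+)$. For even $k$, on $[T_{k-2},T_k)$ let Player 2 use the feedback $v=\zeta(r)(a_k,a_k^2)$. It is Lipschitz in the state, so it defines a strategy $\beta\in\cB$. Fix $u\in\cU$ and argue pathwise. On $[T_{k-2},T_k)$ write $a=a_k$ and
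\[
\Psi=\min(y,7)+3a\min(r,2).
\]
We claim that, at almost every time at which $y>-1$,
\begin{equation}\label{lyap}
\dot\Psi\ge a^2\zeta(r)-3a\,a_{k+1}.
\end{equation}

Where $r\ge2$ we have $v=0$. Almost everywhere on that set the derivative of $\min(r,2)$ vanishes, and that of $\min(y,7)$ is $0$ or $u_2\ge0$. So \eqref{lyap} holds there.

Where $r<2$ we have $x=r-y<3$ and $-1<y=r-x<6$. Thus $\kappa_3(x)\le0$ and $\kappa_7(y)=0$, and
\[
\dot\Psi\ge u_2-\zeta a^2+3a(\zeta a-\zeta a^2-u_1)\ge\zeta a^2+u_2-3au_1 .
\]
Write $u=\theta(a_j,a_j^2)$ with $j$ odd. If $j<k$, then $a_j\ge3a$ and $u_2-3au_1\ge0$. If $j>k$, then $u_1\le a_{k+1}$. This proves \eqref{lyap}.

Note that $a_{k+1}T_k=1$ and $\min(r,2)\in[-12,2]$. By \eqref{lyap}, as long as $y>-1$, the quantity $\min(y,7)$ falls by at most $3a_k+42a_k=45a_k$ during $[T_{k-2},T_k)$. Since $45\sum_{k\ge1}a_k<1/2$, the coordinate $y$ never reaches $-1$. So \eqref{lyap} holds almost everywhere. Integrating it gives
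\[
\int_{T_{k-2}}^{T_k}\zeta(r_t)\,dt\le\frac{8+45a_k}{a_k^2}\le9a_kT_k .
\]
Since $\zeta=1$ on $\{r\le1\}$, it follows that for even $k$
\[
\inf_{u\in\cU}J(T_k,0,u,\beta(u))\ge1-13\Big(\frac{T_{k-2}}{T_k}+9a_k\Big)\longrightarrow1 .
\]
Hence $\rho^+(0)\ge1$.

The map $(x,y)\mapsto(-x,-y)$ exchanges the roles of $u$ and $v$ and changes the sign of $f$. The same argument therefore gives $\alpha\in\cA$ with $\sup_vJ(T_k,0,\alpha(v),v)\le-1+o(1)$ along odd $k$. Hence $\rho^-(0)\le-1$.

Truncate $f$ outside the rectangle $[-4,4]\times[-8,8]$ and apply Proposition \ref{finite}. The finite horizon value at $0$ exists. Its time average is at least $1-o(1)$ along $T_k$ for even $k$, and at most $-1+o(1)$ along $T_k$ for odd $k$.
\end{proof}

\begin{remark}
\rm Neither (A1) nor (A2) can be omitted from Theorem \ref{main}. This is already seen without controls, when (A3) is automatic. The system $\dot x=1$ with $f(x)=\sin\log(1+|x|)$ satisfies (A2), and its time averages oscillate. Bowen's planar flow with an attracting heteroclinic cycle, cut off outside a ball, satisfies (A1) and also has oscillating time averages \cite{T}.
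\end{remark}

\section{Application to pollution accumulation with irreversible damage}

In the model of \cite[Section 5]{LLLZ}, a planner chooses a consumption rate $u_t\in[0,\gamma]$. Nature chooses the decay rate $v_t\in[a,a']$, with $a>0$, of the pollution stock $Y^+$. We add a stock $Z$ of natural capital, such as a forest. It absorbs pollution, and consumption destroys it for good:
\[
dZ_t=-u_tZ_t\,dt,\qquad dY_t=(u_t-Z_t-v_tY_t)\,dt+\sigma(Y_t)\,dB_t .
\]
Here $\sigma$ is Lipschitz with $C_\sigma^2<2a$. It may vanish and may be unbounded. The planner maximises the long-run average of the welfare
\[
g(u)+\vartheta Z-q(Y^+),
\]
where the utility $g\ge0$ is continuous, the disutility $q\ge0$ is Lipschitz, and $\vartheta\ge0$ is the amenity value of the capital. We let $f$ be the negative of the welfare. Condition \eqref{diss} fails, because $Z$ is frozen when $u=0$.

\begin{theorem}
This game has a continuous uniform value $\rho(z,y)$. In particular, for each initial state and $\eps>0$, one simple consumption strategy secures average welfare at least $-\rho(z,y)-\eps$ on all sufficiently long horizons and against every decay process. If $\vartheta$ is large enough, then $\rho(1,0)<\rho(0,0)$.
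\end{theorem}

\begin{proof}
Assumption (A0) is clear, and (I) holds because the controls are separated. We have $|Z_t|\le|z|$. Since $C_\sigma^2<2a$, It\^o's formula gives $E|Y_t|^2\le C(1+z^2+y^2)$, so (A1) holds. Corollary \ref{cascade} applies with $c=2a-C_\sigma^2$.

If $z=0$, then $Z\equiv0$, and so $\rho(0,0)\ge-\max g$. If $z=1$, the control $u\equiv0$ keeps $Z\equiv1$. This gives $\rho(1,0)\le C-\vartheta$, with $C$ independent of $\vartheta$.
\end{proof}

\section{Appendix: Finite horizon games with simple strategies}

We prove Proposition \ref{finite} by the time discretisation of \cite{FS} and the monotone scheme argument of \cite{BS}. We use the standard comparison principle for \eqref{par} with Lipschitz data (see \cite{CIL} and \cite[Section 5]{BL}). It states that a bounded continuous viscosity subsolution on $[0,T]\times\R^n$ lies below a bounded continuous viscosity supersolution if it does so at $t=0$.

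\begin{proof}[Proof of Proposition \ref{finite}]
First let $g\in C_c^\infty(\R^n)$. For $h\in(0,1]$ and bounded Lipschitz $\psi$ put
\[
P_h\psi(x)=\inf_{a\in U}\sup_{v\in\cV}\Gamma_{h,\ell,\psi}(x,a,v),
\]
where $a$ is regarded as a constant control. The operator $P_h$ is monotone and commutes with the addition of constants, so it is nonexpansive in the supremum norm. From $E|X_s^{x,u,v}-X_s^{y,u,v}|\le e^{Cs}|x-y|$ we get
\[
\mathrm{Lip}(P_h\psi)\le e^{Ch}(\mathrm{Lip}(\psi)+Ch).
\]
It\^o's formula gives $\|P_hg-g\|_\infty\le Ch$, and therefore $\|P_h^{k+1}g-P_h^kg\|_\infty\le Ch$ for all $k$. Define $w^h(kh,\cdot)=P_h^kg$ and interpolate linearly in time. On bounded time intervals, the functions $w^h$ are bounded and Lipschitz uniformly in $h$.

For smooth $\psi(t,x)$ that is bounded together with its derivatives, It\^o's formula also gives
\[
\frac{P_h[\psi(t-h,\cdot)](x)-\psi(t,x)}{h}\longrightarrow-\partial_t\psi+\inf_{u\in U}\sup_{v\in V}H^\ell(x,D\psi,D^2\psi,u,v)
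\]
locally uniformly as $h\to0$. The scheme is thus monotone, stable and consistent. By \cite{BS}, each locally uniform limit point of $w^h$ solves \eqref{par}. By comparison, $w^h$ converges to the unique solution $w$.

Take $h=T/N$ and apply Lemma \ref{cont} on each of the $N$ steps. Its hypothesis is met by constant strategies. We get $\inf_{\cA_0}\sup_v\Gamma_{T,\ell,g}\le P_h^Ng(x)$, and hence
\[
\inf_{\cA_0}\sup_v\Gamma_{T,\ell,g}\le w(T,x).
\]
By the Isaacs condition, the symmetric scheme for Player 2 converges to the same function. So $\sup_{\cB_0}\inf_u\Gamma_{T,\ell,g}\ge w(T,x)$. By Lemma \ref{fix}, both $\sup_{\cB}\inf_u\Gamma_{T,\ell,g}$ and $\inf_{\cA}\sup_v\Gamma_{T,\ell,g}$ are at least $\sup_{\cB_0}\inf_u\Gamma_{T,\ell,g}$ and at most $\inf_{\cA_0}\sup_v\Gamma_{T,\ell,g}$. All four numbers therefore equal $w(T,x)$.

For general $g\in C_b$, choose $g_k\in C_c^\infty(\R^n)$ converging to $g$ boundedly and locally uniformly. By \eqref{std}, $\Gamma_{T,\ell,g_k}\to\Gamma_{T,\ell,g}$ locally uniformly in $(T,x)$ and uniformly in the controls. The equalities pass to the limit, and so does the viscosity property. Uniqueness and the semigroup property follow from comparison.
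\end{proof}

\end{document}
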